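\documentclass[twocolumn]{autart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{Memoryless sliding mode control on Lie groups with sliding sets of nearly full measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Geometric control; Lie groups; Mechanical systems; Reaching phase; Sliding sets.
\end{keyword}

\begin{abstract}
This paper extends the invariance property of sliding mode control to the whole transient, for most initial states, without adding any state to the controller. We consider fully-actuated mechanical systems on a Lie group of dimension $n\geq 2$, with known bounds on the inertia, the disturbance, and the reference velocity and acceleration. The tracking error is assigned any smooth, complete and asymptotically stable second-order model, and the initial error any absolutely continuous distribution. For each $\varepsilon>0$, a time-invariant feedback of the error is constructed under which every Filippov solution in the basin of the model converges and stays within $\varepsilon$ of the model trajectory. Outside a set of probability less than $\varepsilon$, these solutions equal the model trajectory from the initial instant. The sliding set is a Cantor family of trajectories. The exceptional set cannot be removed: with fewer than $n$ smooth controller states, the initial errors with an exact response are nowhere dense. The construction applies to control-affine systems under a transversality condition, and is specialized to attitude tracking on $SO(3)$ and $\mathcal S^3$.
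\end{abstract}

\end{frontmatter}

\section{Introduction}
The main reason to use sliding mode control (SMC) \citep{utkin77} is its invariance property: on the sliding surface, the motion does not depend on matched disturbances \citep{drazenovic}. To carry this property over to mechanical systems on Lie groups, \citet{gomez} and \citet{espindola} designed sliding surfaces that are subgroups of the tangent bundle. As in the Euclidean case, a reaching stage brings the state toward the surface, and a reduced-order motion then brings it to the identity.

A sliding surface has measure zero, so almost every trajectory begins with a stage in which it depends on the disturbance. On a compact group this stage can even decide convergence, because the reduced dynamics cannot be globally asymptotically stable \citep{bhat}. The known ways of protecting a prescribed transient store the initial condition or estimate the disturbance. There is an apparently good reason for this: a static law cannot distinguish a state that was displaced by the disturbance from a state that started there. The main question is thus how much of the state space can be made insensitive to disturbances by a controller that has neither memory nor a clock.

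We show that the answer is all of the basin of the prescribed dynamics except a set of arbitrarily small probability, for fully-actuated systems with at least two degrees of freedom and bounded uncertainty. The rest of the basin is insensitive up to an arbitrarily small error. The controller is a smoothed unit-vector law whose sliding variable oscillates rapidly across the prescribed trajectories. It confines the state to a thin tube of these trajectories, so that the plant itself keeps the record of its initial condition.

\subsection{Related work}
Besides the designs of \citet{gomez} and \citet{espindola}, geometric SMC now covers fixed-time attitude control with pointing constraints \citep{barman}. \citet{kvalheim} showed that, for a fully-actuated system on a compact manifold, the graph of any smooth vector field can be made globally exponentially stable. In these works the prescribed motion lives on a submanifold that must first be approached.

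The reaching stage is removed by moving sliding surfaces \citep{choi} and by integral SMC \citep{utkinshi,castanos,levant}. Nominal transients are recovered approximately by disturbance observers \citep{back} and extended high-gain observers \citep{freidovich}. The recent design of \citet{saetre} shapes the motion by static feedback and adds a dynamic loop for exact rejection. All these controllers have internal states or parameters that depend on the initial condition. We know of no earlier use of sliding sets of positive measure to dispense with them.

Our feedback has the form of the Lyapunov redesign of \citet{gutman} and \citet{corless}. What differs is the function to which it is applied. Adding oscillations of rapidly increasing frequencies goes back to \citet{nash}, and trapping by small oscillations of an energy is known in materials science \citep{abeyaratne}. The averaging step uses the oscillating test functions of homogenization theory. Exactness outside a set of small measure is in the spirit of the Lusin-type theorem of \citet{alberti}.

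\subsection{Contributions}
We work with smooth control-affine systems with $m$ independent inputs, bounded matched uncertainty, and a prescribed complete flow, called the model. The contributions are as follows.
(1) For a known input gain, we characterize the closed invariant sets on which static feedback can make the motion independent of the disturbance (Theorem \ref{thm:sets}).
(2) We prove that a controller with fewer than $m$ smooth, smoothly initialized states is exact only on a nowhere dense set (Theorem \ref{thm:order}).
(3) If the model trajectories spend zero time tangent to the input distribution, we recover them to any accuracy by static feedback, with any gain above the disturbance bound (Theorem \ref{thm:recovery}).
(4) Under the same condition, in the basin of an asymptotically stable equilibrium, the recovery is uniform in time. It is exact on all but an arbitrarily small fraction of the trajectories that are never tangent to the input distribution (Theorem \ref{thm:main}).
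Theorem \ref{thm:tracking} gives the resulting tracking controller on Lie groups. These are existence results: the frequencies in the feedback are chosen by a compactness argument and are not estimated.

\subsection{Organization}
Section \ref{sec:systems} introduces the error dynamics and the notion of exactness. Section \ref{sec:sets} characterizes sliding sets and bounds the order of exact controllers from below. Section \ref{sec:control} constructs the memoryless controller. Section \ref{sec:attitude} treats attitude tracking, and Section \ref{sec:conclusions} concludes. An averaging lemma is proved in the Appendix.

\section{Mechanical systems on Lie groups}\label{sec:systems}
Let $G$ be a connected Lie group of dimension $n$, with identity $e$ and Lie algebra $\mathfrak g$. A fixed inner product identifies $\mathfrak g$ and $\mathfrak g^*$ with $\R^n$. A fully-actuated system with inertia $\mathbb I$, control force $F$ and disturbance $\Delta$ obeys
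\begin{equation}\label{eq:plant}
\dot g=g\cdot\nu,\qquad \mathbb I\dot\nu=\mathrm{ad}^*_\nu\,\mathbb I\nu+F+\Delta .
\end{equation}
The reference satisfies $\dot g_r=g_r\cdot\nu_r$. We assume that positive constants are known such that
\begin{equation}\label{eq:bounds}
\begin{gathered}
i_-I\leq\mathbb I\leq i_+I,\qquad |\Delta|\leq c_0,\\
|\nu_r|\leq c_1,\qquad |\dot\nu_r|\leq c_2 .
\end{gathered}
\end{equation}
The controller measures the error $(g_e,\nu_e)\in TG\simeq G\times\mathfrak g$, where $g_e=g_r^{-1}g$, $\nu_e=\nu-\eta_r$ and $\eta_r=\mathrm{Ad}_{g_e^{-1}}\nu_r$. The desired transient is specified by a smooth model
\begin{equation}\label{eq:model}
\dot g_e=g_e\cdot\nu_e,\qquad \dot\nu_e=\alpha(g_e,\nu_e).
\end{equation}
With $F=i_+u$, the actual error satisfies $\dot g_e=g_e\cdot\nu_e$ and $\dot\nu_e=\alpha+\Gamma u+d$, where $\Gamma=i_+\mathbb I^{-1}$ and
\begin{equation}\label{eq:lumped}
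\begin{aligned}
d={}&\mathbb I^{-1}(\mathrm{ad}^*_\nu\,\mathbb I\nu+\Delta)\\
&+[\nu_e,\eta_r]-\mathrm{Ad}_{g_e^{-1}}\dot\nu_r-\alpha .
\end{aligned}
\end{equation}
By \eqref{eq:bounds}, $|d|$ is bounded by a known continuous function of $(g_e,\nu_e)$.

The error dynamics is therefore a case of
\begin{equation}\label{eq:sys}
\dot z=f(z)+B(z)w,\qquad w=\Gamma u+d,
\end{equation}
on a connected Riemannian manifold $X$. The standing assumptions on \eqref{eq:sys} are the following. The model $f$ is a smooth complete vector field with flow $\phi_t$. The columns $b_1,\dots,b_m$ of $B$ are smooth and pointwise independent. The matrix $\Gamma$ is symmetric, with $I\leq\Gamma\leq\gamma I$. Finally, $|d|\leq D(z)$ for a continuous function $D>0$.

A set is called invariant if every $\phi_t$, $t\in\R$, maps it onto itself. We write $L_fV$ for the Lie derivative and $L_BV=(L_{b_1}V,\dots,L_{b_m}V)^T$.

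A \emph{feedback} is a measurable, locally bounded map $u:X\to\R^m$. Its Filippov regularization $\mathcal K[u](z)$ is the intersection of the closed convex hulls of $u(\mathcal V\setminus\mathcal N)$, over all neighborhoods $\mathcal V$ of $z$ and all null sets $\mathcal N$. It has a closed graph, and equals $\{u(z)\}$ where $u$ is continuous.

\begin{defn}[Solutions and exact states]
A solution is a locally absolutely continuous curve that satisfies \eqref{eq:sys} almost everywhere with $w=\Gamma(t)v(t)+d(t)$, for some measurable $v(t)\in\mathcal K[u](z(t))$ and some measurable $\Gamma(t)$, $d(t)$ within their bounds. A state $z_0$ is \emph{$T$-exact} if every solution with $z(0)=z_0$ equals $\phi_t(z_0)$ at all times $t\in[0,T]$ in its domain. It is \emph{exact} if this holds for every $T$.
\end{defn}

A statement about all solutions thus covers all uncertainties, including those chosen with knowledge of the state. For a given measurable $\Gamma(t)$ and a given $d(t,z)$ that is measurable in $t$ and continuous in $z$, solutions exist from every state and can be continued as long as they remain in a compact set \citep{filippov}.

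\section{Sliding Sets and the Order of the Controller}\label{sec:sets}
This section determines which sets can carry a disturbance-independent motion, and shows that they must be topologically small unless the controller has at least $m$ states.

\subsection{Characterization of sliding sets}
The next definition retains the invariance property of a sliding surface. It does not ask for attractivity, since the aim is to start on the set.

\begin{defn}[Sliding set]
A closed invariant set $S\subset X$ is a \emph{sliding set} if some feedback makes all its points exact. It is \emph{rigid} if every locally absolutely continuous curve in $S$ with $\dot z=f+Bw$ and $|w|\leq 2D(z)$ has $w=0$ almost everywhere.
\end{defn}

\begin{thm}[Sliding sets]\label{thm:sets}
Let $\gamma=1$. A closed invariant set is a sliding set if and only if it is rigid. In that case a feedback with $|u|\leq D$ suffices.
\end{thm}
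\begin{pf}
Suppose that $u$ makes $S$ exact. Fix $z_0\in S$ and $|d_0|\leq1$, and take a solution from $z_0$ with $d=D(z)d_0$. It is a model trajectory, so $-D(z(t))d_0\in\mathcal K[u](z(t))$ for almost every $t$. By the closed graph property, $\mathcal K[u](z_0)$ contains the closed ball of radius $D(z_0)$. Hence every curve in $S$ with $|w|\leq2D$ is a solution, with $v=d=w/2$. Exactness gives $w=0$.

Conversely, let $S$ be rigid. Exhaust the open invariant set $O=X\setminus S$ by compact sets $K_j\subset\operatorname{int}K_{j+1}$. Choose $\psi_j\in C_c^\infty(O,[0,1])$ equal to $1$ on $\phi_{[0,2^j]}(K_j)$, and define on $O$
\[
P=\sum_{j\geq1}\Big(1-2^{-j}\int_0^{2^j}\psi_j\circ\phi_t\,dt\Big).
\]
The $j$th term is nonnegative, vanishes on $K_j$, and equals $1$ outside a compact subset of $O$. Its derivative along $f$ is at most $2^{-j}$ in modulus. Thus $P$ is smooth, has compact sublevel sets, and satisfies $|L_fP|\leq1$.

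Set $u=D\,L_BP/|L_BP|$ at the points of $O$ where $L_BP\neq0$, and $u=0$ elsewhere. Every solution satisfies $\dot P\geq-1$ while it is in $O$. A solution that is in $O$ at time $t_1$ therefore lies in a compact subset of $O$ throughout $[0,t_1]$. Consequently, no solution leaves $S$. Since $|w|\leq2D$, rigidity shows that the points of $S$ are exact.
\hfill$\blacksquare$
\end{pf}

\begin{rem}[Cosets of the sliding subgroup]\label{rem:cosets}
\citet{espindola} use the variable $\zeta=\nu_e+\lambda\nu_u(g_e)$, where $\nu_u$ is a kinematic control law. It is a homomorphism for their group operation, and its kernel is their sliding subgroup. Let $\nu_u$ be smooth and bounded, and take the model $\dot\zeta=0$, so that $\dot\zeta=w$ along \eqref{eq:sys}. For any closed totally disconnected $C\subset\mathfrak g$, the union of cosets $\zeta^{-1}(C)$ is rigid. A Cantor set $C$ of positive measure thus gives a sliding set of positive measure. This model does not converge to the identity. In Section \ref{sec:control}, cosets are replaced by trajectories of a model that does.
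\end{rem}

\subsection{A lower bound on the controller order}
Consider a controller of order $q\geq0$,
\begin{equation}\label{eq:dynamic}
\begin{gathered}
\dot\xi=h_0(z,\xi)+h_1(z,\xi)u,\qquad \xi\in\R^q,\\
\xi(0)=\xi_0(z(0)),\qquad u=u(z,\xi),
\end{gathered}
\end{equation}
where $h_0,h_1,\xi_0$ are smooth and $u$ is measurable and locally bounded. Solutions use the same selection of $\mathcal K[u](z,\xi)$ in the plant and in the controller. Exactness refers to their $z$-component.

\begin{thm}[Order of exact controllers]\label{thm:order}
If $q<m$, then for every $T>0$ the set of $T$-exact initial states of \eqref{eq:sys}, \eqref{eq:dynamic} is nowhere dense in $X$.
\end{thm}
\begin{pf}
Suppose that it is dense in a nonempty open set $\mathcal V$. Let $\Psi(t,p)$ be the integral curve of $(f,h_0)$ through $(p,\xi_0(p))$. After shrinking $T$ and $\mathcal V$, it is defined on $[0,T]\times\mathcal V$. If $p$ is $T$-exact, a solution from $p$ with $\Gamma=I$ and $d=0$ has $v=0$ almost everywhere, and so equals $\Psi(\cdot,p)$. By density and the closed graph property,
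\begin{equation}\label{eq:zero}
0\in\mathcal K[u](\Psi(t,p))\quad\text{on }[0,T]\times\mathcal V .
\end{equation}

The linear system $\partial_p\Psi(t,p)\,\pi=(Bw,0)$ in $(\pi,w)$ has $\dim X+m$ unknowns and $\dim X+q$ equations. On the open subset of $(0,T)\times\mathcal V$ where its rank is largest, its solutions form a smooth bundle of positive rank. Take a nonvanishing smooth local section $(\pi,w)$. Since $\partial_p\Psi$ is injective, $w\neq0$, and we may scale the section so that $|w|\leq D$.

Choose $(t_1,p_1)$ in the domain of the section such that $p_1$ is $T$-exact. Let $p(t)=p_1$ for $t\leq t_1$, and let $\dot p=\pi(t,p)$ for a short time afterwards. By \eqref{eq:zero}, the curve $\Psi(t,p(t))$ is a solution with $v=0$, whose disturbance is $0$ before $t_1$ and $w$ after $t_1$. Its $z$-component is not a model trajectory, which is a contradiction.
\hfill$\blacksquare$
\end{pf}

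\begin{rem}[Integral SMC has minimal order]
For \eqref{eq:plant}, the integral sliding mode law \citep{utkinshi} is $\dot\xi=\alpha$, $\xi(0)=\nu_e(0)$, $u=-D(\nu_e-\xi)/|\nu_e-\xi|$. It has order $n$ and makes every state exact, because $|\nu_e-\xi|$ cannot increase. By Theorem \ref{thm:order}, no controller \eqref{eq:dynamic} of lower order does so. This holds even for a known inertia and a constant reference, since the known terms of \eqref{eq:lumped} can be absorbed into $u$.
\end{rem}

\begin{rem}[The role of the group]
Suppose that the model $f_r$ depends on a measured, piecewise constant signal $r$, and that $u=u(z,r)$. If $z_0$ is exact for all such signals, so is every state that the model can reach from $z_0$. When the fields $f_r$ satisfy the Lie algebra rank condition at $z_0$, these states fill an open set \citep{krener}, contrary to Theorem \ref{thm:order}. The group error avoids this obstruction, because the model \eqref{eq:model} does not involve the reference.
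\end{rem}

\section{Memoryless Sliding Mode Control}\label{sec:control}
We first construct a smooth feedback that keeps solutions close to the model on an open invariant set. Applying it to the complement of a Cantor family of trajectories then makes that family exact.

\subsection{Oscillating sliding variable}
Define the closed set
\[
Z=\{z\in X\mid f(z)\in\operatorname{im}B(z)\}.
\]
Outside $Z$, the input cannot change the speed along a model orbit without moving the state off that orbit.

\begin{defn}[Transversality]
An open invariant set $O$ is \emph{transversal} if $\{t\mid\phi_t(z)\in Z\}$ has Lebesgue measure zero for every $z\in O$.
\end{defn}

For the mechanical model \eqref{eq:model}, $Z=\{\nu_e=0\}$. If the zeros of $\nu_e(t)$ accumulate at some time, then $\nu_e=\dot\nu_e=0$ at that time. Hence the complement of the equilibria is always transversal.

\begin{lem}[Ingredients]\label{lem:data}
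Let $O$ be transversal.
\begin{enumerate}\renewcommand{\theenumi}{\roman{enumi}}
\item There is $W\in C^\infty(O)$ with $L_fW<0$ on $Z\cap O$.
\item There is a finite or infinite sequence of pairs $\chi_k,y_k\in C_c^\infty(O)$ such that $\chi_k\geq0$, the supports of the $\chi_k$ are locally finite, $L_fy_k=0$ on $\supp\chi_k$, and
\begin{equation}\label{eq:kernel}
\bigcap_{k:\,\chi_k(z)>0}\ker \mathrm dy_k(z)=\R f(z),\qquad z\in O .
\end{equation}
\end{enumerate}
\end{lem}
\begin{pf}
Equilibria belong to $Z$, so $f\neq0$ on $O$. Each $z_0\in O$ is thus the origin of arbitrarily small coordinate boxes $(\tau,y)\in(-\delta,\delta)\times Y$ in which $f=\partial_\tau$.

(i) Let $z_0\in Z\cap O$. By transversality and the closedness of $Z$, after shrinking $Y$ there is an open interval $J\subset(-\delta,0)$ such that $J\times Y$ misses $Z$. Choose $\omega\in C_c^\infty(-\delta,\delta)$ with $\omega'\leq0$ outside $J$ and $\omega'(0)<0$. Choose $\beta\in C_c^\infty(Y)$ with $\beta\geq0$ and $\beta(0)>0$. The derivative of $\omega(\tau)\beta(y)$ along $f$ is nonpositive on $Z$ and negative near $z_0$. A locally finite sum of such functions gives $W$.

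(ii) Take a locally finite partition of unity whose supports are compact and contained in such boxes. Pair each member with each component of the coordinate $y$ of its box, cut off outside a neighborhood of the support, and enumerate the pairs.
\hfill$\blacksquare$
\end{pf}

Fix these functions and a smooth gain $U>D$. The design parameters are a smooth amplitude $a:O\to[1,\infty)$ and frequencies $0=N_0<N_1<N_2<\cdots$. Define
\begin{equation}\label{eq:V}
V=W+a\sum_k\chi_k\,\frac{\sin(N_ky_k)}{N_k},\qquad s=L_BV .
\end{equation}
The proposed feedback is
\begin{equation}\label{eq:u}
u=-\frac{U\,s}{\sqrt{|s|^2+(aU)^{-2}}}\ \text{ on }O,\qquad u=0\ \text{ off }O .
\end{equation}
It is smooth on $O$ and satisfies $|u|\leq U$, so every solution has $|w|\leq\gamma U+D$. From $\Gamma\geq I$ and the inequality $x^2/\sqrt{x^2+c^2}\geq x-c$ for $x\geq0$, $c>0$, every solution in $O$ satisfies
\begin{equation}\label{eq:diss}
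\dot V\leq L_fV-(U-D)|s|+1/a .
\end{equation}

Put $M_k=\sup\big(|a\chi_k|+|L_f(a\chi_k)|+|L_B(a\chi_k)|\big)$. We call the parameters \emph{$\Lambda$-fine} on a compact set $K\subset O$ if $a\geq\Lambda$ on $K$ and
\begin{equation}\label{eq:fine}
N_k\geq\Lambda\,(1+N_{k-1}+M_k)
\end{equation}
whenever $\supp\chi_k$ meets $K$.

\begin{lem}[Recovery on compact sets]\label{lem:compact}
Let $\varrho$ be a metric inducing the topology of $O$. For every compact $K\subset O$ and $T,\delta>0$, there is $\Lambda\geq1$ with the following property. If the parameters are $\Lambda$-fine on $K$, then every solution that lies in $K$ on a time interval of length at most $T$ satisfies
\begin{equation}\label{eq:local}
\varrho\big(z(t),\phi_{t-t'}(z(t'))\big)<\delta
\end{equation}
for all $t,t'$ in that interval.
\end{lem}
\begin{pf}
Otherwise, for each $j\geq1$ there are $j$-fine parameters and a solution $z^j:[0,T_j]\to K$, $T_j\leq T$, that violates \eqref{eq:local}. These curves have a common Lipschitz constant. Extend them by constants to $[0,T]$, and pass to a subsequence with $T_j\to T_\infty$ and $z^j\to z$ uniformly. The violation persists in the limit, so there is $T'\in(0,T_\infty)$ such that $z$ is not a model trajectory on $[0,T']$. We work on this interval. Along a further subsequence, $w^j\to w$ weakly-$*$ in $L^\infty$, and then $\dot z=f(z)+B(z)w$. We show that $Bw=0$, which is a contradiction.

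\emph{Step 1: dissipation.} Let $\ell$ be the number of indices $k$ for which $\supp\chi_k$ meets $K$, and set
\[
\sigma^j=\sum_k\chi_k\cos(N^j_ky_k)\,L_By_k .
\]
By \eqref{eq:fine} and $\chi_kL_fy_k=0$, each of
\[
|V^j-W|,\quad|L_fV^j-L_fW|,\quad|s^j-L_BW-a^j\sigma^j|
\]
is at most $\ell/j$ on $K$. Let $\eta=\min_K(U-D)>0$. Integrating \eqref{eq:diss} over $[t_1,t_2]$ gives
\begin{multline}\label{eq:budget}
W(z^j(t_2))-W(z^j(t_1))+\eta\int_{t_1}^{t_2}|s^j(z^j)|\,dt\\
\leq\int_{t_1}^{t_2}L_fW(z^j)\,dt+O(1/j).
\end{multline}
Hence $\int_0^{T'}|s^j(z^j)|\,dt$ is bounded in $j$. Since $a^j\geq j$ on $K$, it follows that $\sigma^j(z^j)\to0$ in $L^1$. Dropping the term with $\eta$ in \eqref{eq:budget} and passing to the limit also gives
\begin{equation}\label{eq:tilt}
\tfrac{d}{dt}W(z)\leq L_fW(z)\quad\text{almost everywhere.}
\end{equation}

\emph{Step 2: the limit stays on one orbit.} Along $z$ we have $\chi_k\frac{d}{dt}y_k=\chi_k\langle L_By_k,w\rangle$. Apply Lemma \ref{lem:avg} of the Appendix to the $\ell$ triples $(\chi_k,y_k,L_By_k)$ evaluated along $z^j$. Its condition on the frequencies follows from \eqref{eq:fine}. It yields $\chi_k\,\mathrm dy_k(Bw)=0$ almost everywhere, for every $k$. By \eqref{eq:kernel}, $Bw=\vartheta f$ for a bounded measurable function $\vartheta(t)$. Therefore
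\[
z(t)=\phi_{\theta(t)}(z(0)),\qquad \theta(t)=\int_0^t(1+\vartheta).
\]

\emph{Step 3: the limit has the right speed.} If $z(t)\notin Z$, then $\vartheta(t)=0$ by the definition of $Z$. Inequality \eqref{eq:tilt} reads $\vartheta L_fW\leq0$, so $\vartheta\geq0$ at almost every time with $z(t)\in Z$. Thus $\dot\theta\geq1$, and $\theta^{-1}$ is Lipschitz. The times with $z(t)\in Z$ are the image under $\theta^{-1}$ of a set that is null by transversality. They form a null set, and $\vartheta=0$ almost everywhere.
\hfill$\blacksquare$
\end{pf}

\begin{thm}[Recovery of the model]\label{thm:recovery}
Let $O$ be transversal and let $U>D$ be smooth. Let $\varrho$ be a metric inducing the topology of $O$, let $T>0$, and let $\kappa:O\to(0,\infty)$ be continuous. The parameters of \eqref{eq:u} can be chosen so that every solution that meets $O$ has the following properties.
\begin{enumerate}\renewcommand{\theenumi}{\roman{enumi}}
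\item On each bounded time interval, past or future, it lies in a compact subset of $O$.
\item For all $t,t_0$ in its domain with $|t-t_0|\leq T$,
\[
\varrho\big(z(t),\phi_{t-t_0}(z(t_0))\big)<\kappa(z(t_0)).
\]
\end{enumerate}
\end{thm}
\begin{pf}
Cover $O$ by compact sets $K_j\subset O$ that have a locally finite family of compact neighborhoods $K_j'\subset O$. Put $Q_j=\phi_{[-T,T]}(K_j')$. This family is locally finite, because a compact set $K$ meets $Q_j$ only if $\phi_{[-T,T]}(K)$ meets $K_j'$. Choose $0<\delta_j<\min_{K_j}\kappa$ so that the $\delta_j$-neighborhood of $\phi_{[-T,T]}(K_j)$ for $\varrho$ lies in $\operatorname{int}Q_j$. Let $\Lambda_j$ be given by Lemma \ref{lem:compact} for $(Q_j,T,\delta_j)$.

First choose a smooth $a$ with $a\geq\Lambda_j$ on $Q_j$ for all $j$. Each $\supp\chi_k$ meets finitely many $Q_j$, so $N_1,N_2,\dots$ can then be chosen successively to make the parameters $\Lambda_j$-fine on every $Q_j$.

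Let $z(t_0)\in K_j$. As long as the solution remains in $Q_j$ and $|t-t_0|\leq T$, it is within $\delta_j$ of $\phi_{t-t_0}(z(t_0))$, and hence in $\operatorname{int}Q_j$. It therefore cannot leave $Q_j$ in either direction of time while $|t-t_0|\leq T$. This proves (ii), and (i) follows by iteration.
\hfill$\blacksquare$
\end{pf}

\begin{rem}[Kinematic systems are excluded]
Some condition on $Z$ is necessary. Near an interior point of $Z$ with $f\neq0$, an undisturbed solution satisfies $\dot z=Bc$, where $c$ is bounded uniformly over all feedbacks with $|u|\leq U$. For a fixed small $\delta>0$, the curve $z((1+\delta)t)$ is then also a solution, with disturbance $\delta c$. The two curves cannot both be arbitrarily close to the same model trajectory. In particular, the theorem has no analogue for the first-order system $\dot g=g\cdot(u+d)$.
\end{rem}

\subsection{Sliding on a Cantor family of trajectories}
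Let $z_*$ be an asymptotically stable equilibrium of the model, with basin $\mathcal A$. Let $\mathcal A_0$ be the set of points of $\mathcal A$ whose complete model orbit misses $Z$.

\begin{thm}[Invariance of the transient]\label{thm:main}
Suppose that $\mathcal A\setminus\{z_*\}$ is transversal. Let $U>D$ be smooth, let $\mu$ be a Borel probability measure on $X$, and let $\varepsilon>0$. There are an invariant set $S\ni z_*$, closed in $\mathcal A$, and a feedback with $|u|\leq U$, smooth on $\mathcal A\setminus S$, with the following properties.
\begin{enumerate}\renewcommand{\theenumi}{\roman{enumi}}
\item Every point of $S$ is exact, and $\mu(\mathcal A_0\setminus S)<\varepsilon$.
\item Every maximal solution with $z(0)\in\mathcal A$ exists for all $t\geq0$, converges to $z_*$, and satisfies
\[
\sup_{t\geq0}\dist\big(z(t),\phi_t(z(0))\big)<\varepsilon .
\]
\item The equilibrium $z_*$ is Lyapunov stable, and no solution enters $\mathcal A$ from outside.
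\end{enumerate}
\end{thm}
\begin{pf}
We may assume that $\varepsilon\leq1$.

\emph{Step 1: coordinates.} By the converse Lyapunov theorem \citep{wilson}, there is a smooth proper function $E:\mathcal A\to[0,\infty)$ that vanishes only at $z_*$ and has $L_fE<0$ elsewhere. Every orbit in $\mathcal A\setminus\{z_*\}$ crosses the compact hypersurface $\Sigma=E^{-1}(1)$ exactly once, and does so transversally. The equation $z=\phi_{\tau(z)}(y(z))$ thus defines a diffeomorphism
\[
(y,\tau):\mathcal A\setminus\{z_*\}\to\Sigma\times\R
\]
under which $f=\partial_\tau$. With $\tau(z_*)=+\infty$, the sets $\{\tau\geq c\}$ form a neighborhood base of $z_*$.

\emph{Step 2: the set $S$.} We have $\mathcal A_0=y^{-1}(\Sigma_0)$, where $\Sigma_0$ is the complement in $\Sigma$ of the $\sigma$-compact set $y(Z\cap\mathcal A\setminus\{z_*\})$. Let $\bar\mu$ be the image of $\mu|_{\mathcal A\setminus\{z_*\}}$ under $y$. Choose a compact $C_0\subset\Sigma_0$ with $\bar\mu(\Sigma_0\setminus C_0)<\varepsilon/2$.

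Embed $\Sigma$ in a Euclidean space. For each coordinate, choose a countable dense set of values whose level hyperplanes are $\bar\mu$-null. Remove from $C_0$ open slabs around all these hyperplanes, of total $\bar\mu$-measure less than $\varepsilon/2$. The remaining set $C$ is compact and totally disconnected. Put
\[
S=y^{-1}(C)\cup\{z_*\},\qquad O=\mathcal A\setminus S .
\]
Then $\mu(\mathcal A_0\setminus S)<\varepsilon$, and $O$ is open, invariant and transversal.

\emph{Step 3: the feedback.} On $O$ define
\[
\varrho(z,z')=\sup_{t\geq0}\dist(\phi_t(z),\phi_t(z'))+|\tau(z)-\tau(z')| .
\]
By continuity of the flow and asymptotic stability of $z_*$, this is a finite metric that induces the topology of $O$. Each $\phi_t$ with $t\geq0$ is nonexpanding for $\varrho$. Apply Theorem \ref{thm:recovery} with this metric, $T=1$ and $\kappa=(\varepsilon/8)\,4^{-|\tau|}$. Every solution then lies either entirely in $O$ or entirely outside $O$.

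\emph{Step 4: solutions in $O$.} These do not escape in finite time, by Theorem \ref{thm:recovery}(i). Write $z_i=z(i)$ for integers $i\geq0$. Since $\kappa\leq1/8$, we have $\tau(z_{i+1})\geq\tau(z_i)+1/2$, and hence $\sum_i4^{-|\tau(z_i)|}\leq4$. The flow does not expand the errors made on successive unit intervals, so the triangle inequality gives
\begin{equation}\label{eq:uniform}
\varrho\big(z(t),\phi_t(z(0))\big)\leq\sum_{i\geq0}\kappa(z_i)\leq\varepsilon/2,\qquad t\geq0 .
\end{equation}
In particular, $\tau(z(t))\geq\tau(z(0))+t-1/2$. This proves (ii) for these solutions.

\emph{Step 5: solutions outside $O$.} Consider a time interval on which such a solution lies in $\mathcal A\setminus\{z_*\}$. There $y(z(t))$ is a continuous curve in $C$, so it is constant, and $Bw\in\R f$. Since $y^{-1}(C)$ misses $Z$, we get $Bw=0$. The solution is thus a model trajectory on that interval.

A model trajectory cannot enter or leave the open set $\mathcal A\setminus\{z_*\}$ in finite time. The set of times at which the solution lies in $\mathcal A\setminus\{z_*\}$ is therefore both open and closed. Hence the solution is a model trajectory in $S\setminus\{z_*\}$, or it remains in $\{z_*\}\cup(X\setminus\mathcal A)$, where $z_*$ is isolated. This proves (i), completes (ii), and shows that no solution enters $\mathcal A$. Stability follows because the lower bound on $\tau(z(t))$ now holds for all solutions in $\mathcal A$.
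\hfill$\blacksquare$
\end{pf}

As with any ideal sliding mode, exactness presupposes exact measurements. The approximate conclusion needs neither these nor a discontinuity.

\begin{cor}[Smooth feedback and noise]\label{cor:smooth}
Under the hypotheses of Theorem \ref{thm:main}, let $K\subset\mathcal A$ be compact. There are a smooth feedback on $X$ with $|u|\leq U$ and a number $\delta>0$ with the following property. If $z(0)\in K$ and the applied control is $u(\hat z(t))$, where $\hat z$ is measurable and $\dist(\hat z,z)\leq\delta$, then $\dist(z(t),\phi_t(z(0)))<\varepsilon$ for all $t\geq0$.
\end{cor}
\begin{pf}
Repeat the preceding construction with $C=\emptyset$ and with $D'=(D+U)/2$ in place of $D$. This gives a feedback $u_0$ that is smooth on $\mathcal A\setminus\{z_*\}$. Choose $c>0$ such that $K\subset\{\tau\geq-c\}$ and $\{\tau\geq c-1\}$ has diameter less than $\varepsilon$. Let $u=\chi u_0$, where $\chi\in C_c^\infty(\mathcal A\setminus\{z_*\},[0,1])$ equals $1$ on $Q=\{|\tau|\leq c+2\}$.

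For small $\delta$, we have $\gamma|u(\hat z)-u(z)|\leq D'(z)-D(z)$ on $Q$. Every arc of the trajectory in $Q$ is then a solution for $u_0$ and $D'$, and obeys \eqref{eq:uniform}. Hence the trajectory never reaches $\{\tau=-c-1\}$, and it follows the model within $\varepsilon/2$ until it reaches $\{\tau\geq c\}$. At that time the model trajectory is in $\{\tau\geq c-1\}$, where it remains. The actual trajectory remains there too, by \eqref{eq:uniform} applied to each later excursion below $\tau=c$.
\hfill$\blacksquare$
\end{pf}

\subsection{Tracking control}

\begin{thm}[Tracking controller]\label{thm:tracking}
Let $n\geq2$. Suppose that the model \eqref{eq:model} is complete and that $(e,0)$ is asymptotically stable for it, with basin $\mathcal A$. Let $D$ be a continuous positive bound for \eqref{eq:lumped}, and let $U>D$ be smooth. For every absolutely continuous probability measure $\mu$ on $TG$ and every $\varepsilon>0$, there are a feedback $F=i_+u(g_e,\nu_e)$ with $|u|\leq U$ and a set $S\subset\mathcal A$ with $\mu(\mathcal A\setminus S)<\varepsilon$ such that the following hold for every inertia, disturbance and reference satisfying \eqref{eq:bounds}.
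\begin{enumerate}\renewcommand{\theenumi}{\roman{enumi}}
\item If the initial error is in $S$, the error equals the solution of \eqref{eq:model} for all $t\geq0$.
\item If the initial error is in $\mathcal A$, the error stays within $\varepsilon$ of that solution for all $t\geq0$.
\item The point $(e,0)$ is asymptotically stable, and its region of attraction is exactly $\mathcal A$.
\end{enumerate}
\end{thm}
\begin{pf}
The set $\mathcal A\setminus\{(e,0)\}$ contains no equilibrium, so it is transversal. The set $\mathcal A\setminus\mathcal A_0$ lies in the image of the smooth map $(t,g)\mapsto\phi_t(g,0)$ from $\R\times G$ to $TG$. This image is null because $n+1<2n$. The claims now follow from Theorem \ref{thm:main}.
\hfill$\blacksquare$
\end{pf}

\begin{rem}[Sharpness]
By Theorem \ref{thm:order}, the inexact states of any static feedback contain an open dense set. Thus $\mu(\mathcal A\setminus S)$ cannot be zero when $\mu$ has full support. The gain cannot be taken below the disturbance bound in \eqref{eq:sys} either. Indeed, the first paragraph of the proof of Theorem \ref{thm:sets} shows that $\mathcal K[u]$ contains the ball of radius $D$ at every exact state.
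\end{rem}

\begin{rem}[Choice of the model]
Every connected Lie group admits a complete model whose basin has full measure. The group is diffeomorphic to the product of a compact group and a Euclidean space. One may use the damped gradient system of \citet{koditschek} on the first factor and a damped linear oscillator on the second.

On a finite horizon, no stability is needed. Theorem \ref{thm:recovery}, applied to the complement of the equilibria, recovers any complete model \eqref{eq:model} within $\varepsilon$ from every initial error. A solution that starts at an equilibrium stays among the equilibria, so it has $\nu_e=0$ and is constant.
\end{rem}

\section{Attitude Tracking of a Rigid Body}\label{sec:attitude}
We now take as the model an undisturbed two-stage design of the type proposed by \citet{espindola}:
\begin{equation}\label{eq:twostage}
\zeta=\Omega_e+\lambda\Omega_u(g_e),\qquad \dot\zeta=-k\zeta,\qquad k,\lambda>0,
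\end{equation}
where $\Omega_e\in\R^3$ is the angular velocity error. Since the model must be smooth, we use a smooth kinematic law $\Omega_u$ in place of the logarithm. The model is complete because the group is compact.

\subsection{Attitude tracking on $SO(3)$}
Let $\dot R_e=R_e\Omega_e^\wedge$ and $\Omega_u=\frac12(R_e-R_e^T)^\vee$, as in \citet{gomez}. With $r=\operatorname{tr}R_e$, we have $\dot\Omega_u=\frac12(rI-R_e^T)\Omega_e$, so that
\[
\alpha=-\tfrac{\lambda}{2}(rI-R_e^T)\Omega_e-k\zeta .
\]

\begin{lem}[Basin of the model]\label{lem:basin}
The equilibrium $(I,0)$ of this model is asymptotically stable, and its basin has full measure.
\end{lem}
\begin{pf}
In the variables $(R_e,\zeta)$ the linearization is block triangular, with eigenvalues $-\lambda$ and $-k$. Moreover,
\[
\dot r=\tfrac\lambda2(3-r)(1+r)-2\langle\Omega_u,\zeta\rangle .
\]
Since $\zeta\to0$ and $r\in[-1,3]$, either $r\to3$ or $r\to-1$.

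Fix $\zeta(0)$. The attitude then follows the time-varying field $R_e(\zeta(t)-\lambda\Omega_u)^\wedge$, whose divergence for the Haar measure is $-\lambda r$. For an integer $j$, consider the initial attitudes for which $r\leq-1/2$ at all times $t\geq j$. After time $j$, the volume of their image grows at least at the exponential rate $\lambda/2$. Since $SO(3)$ has finite volume, they form a null set. Taking the union over $j$ and applying Fubini's theorem completes the proof.
\hfill$\blacksquare$
\end{pf}

A bound for \eqref{eq:lumped} is
\[
D=\frac{i_+}{i_-}(|\Omega_e|+c_1)^2+\frac{c_0}{i_-}+c_1|\Omega_e|+c_2+|\alpha| .
\]
Theorem \ref{thm:tracking} gives a torque that depends only on $(R_e,\Omega_e)$. It achieves almost global tracking, with one exceptional set for all admissible inertias, disturbances and references. With $\mu$-probability greater than $1-\varepsilon$, the error obeys \eqref{eq:twostage} exactly from $t=0$, including the stage in which $\zeta$ decays.

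\subsection{Attitude tracking on $\mathcal S^3$}
Write the error quaternion as $(q_0,\vec q\,)$ and take $\Omega_u=\vec q$. Along \eqref{eq:twostage},
\[
\dot q_0=\tfrac\lambda2(1-q_0^2)-\tfrac12\langle\vec q,\zeta\rangle .
\]
The attitude field has divergence $-\frac32\lambda q_0$, which is positive near $q_0=-1$. The eigenvalues at the identity are $-\lambda/2$ and $-k$. The proof of Lemma \ref{lem:basin} applies with $q_0$ in place of $r$, and the same conclusions hold on $\mathcal S^3$.

\section{Conclusions}\label{sec:conclusions}
For fully-actuated systems with bounded uncertainty on Lie groups of dimension $n\geq2$, a static feedback can reproduce a prescribed smooth, complete and asymptotically stable error dynamics. It does so to any accuracy on the whole basin, and exactly outside a set of arbitrarily small probability. Exactness on an open set requires $n$ states in the controller class \eqref{eq:dynamic}, which is the number used by integral SMC. For a known input gain, the closed invariant sets that can be made exact are precisely the rigid ones, and they need not be subgroups or submanifolds.

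The construction gives no estimate of the frequencies in \eqref{eq:V} or of the noise tolerance in Corollary \ref{cor:smooth}, and no numerical performance is claimed. Finding the best trade-off between accuracy and sensor resolution remains open.

\appendix
\section{An averaging lemma}

\begin{lem}\label{lem:avg}
For $k=1,\dots,\ell$ and $j\geq1$, let $\chi_k^j\geq0$, $y_k^j\in\R$ and $p_k^j\in\R^m$ be $L$-Lipschitz functions on $[0,T]$ that converge uniformly to $\chi_k$, $y_k$ and $p_k$ as $j\to\infty$. Let $w\in L^\infty([0,T],\R^m)$ satisfy $\chi_k\dot y_k=\chi_k\langle p_k,w\rangle$ almost everywhere. Suppose that $N_1^j\to\infty$, that $N_k^j/N_{k-1}^j\to\infty$ for $k\geq2$, and that
\[
\sigma^j=\sum_{k=1}^{\ell}\chi_k^j\cos(N_k^jy_k^j)\,p_k^j\to0\quad\text{in }L^1 .
\]
Then $\chi_k\langle p_k,w\rangle=0$ almost everywhere, for every $k$.
\end{lem}
\begin{pf}
Fix $k$ and $\omega\in C^1([0,T],\R^m)$. Set $\beta_i^j=\chi_i^j\langle p_i^j,\omega\rangle$ and
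\[
\psi^j=\frac{d}{dt}\,\frac{\sin(N_k^jy_k^j)}{N_k^j}=\cos(N_k^jy_k^j)\,\dot y_k^j .
\]
The functions $\beta_i^j$ are bounded and Lipschitz uniformly in $j$, and $|\psi^j|\leq L$. Put
\[
I_i^j=\int_0^T\beta_i^j\cos(N_i^jy_i^j)\,\psi^j\,dt .
\]
Then $\sum_iI_i^j=\int_0^T\langle\sigma^j,\omega\rangle\psi^j\,dt\to0$.

For $i<k$, integration by parts gives $I_i^j=O\big((1+N_i^j)/N_k^j\big)\to0$. For $i=k$, we have
\[
\cos(N_k^jy_k^j)\,\psi^j=\frac12\dot y_k^j+\frac{d}{dt}\,\frac{\sin(2N_k^jy_k^j)}{4N_k^j}.
\]
The second term contributes $O(1/N_k^j)$ after integration by parts, and $\dot y_k^j\to\dot y_k$ weakly-$*$. Hence
\[
I_k^j\to\frac12\int_0^T\chi_k\langle p_k,\omega\rangle\langle p_k,w\rangle\,dt .
\]
For $i>k$, we use $|I_i^j|\leq L\int_0^T|\beta_i^j|\,dt$. Combining the three cases yields
\begin{multline*}
\Big|\int_0^T\chi_k\langle p_k,\omega\rangle\langle p_k,w\rangle\,dt\Big|\\
\leq2L\sum_{i>k}\int_0^T\chi_i\,|\langle p_i,\omega\rangle|\,dt .
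\end{multline*}
Both sides are continuous in $\omega$ for the $L^1$ norm, so the inequality also holds for $\omega=w$. Its left side is then $\int_0^T\chi_k\langle p_k,w\rangle^2\,dt$, and its right side vanishes for $k=\ell$. The claim follows by descending induction on $k$.
\hfill$\blacksquare$
\end{pf}

\end{document}
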